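\documentclass[12pt, letterpaper]{article}

\usepackage{enumitem}
\usepackage{amsfonts}
\usepackage[centertags]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{A Sharp Bound on the Number of Complementarity Constraints Needed for B-Stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B-stationarity for a mathematical program with complementarity constraints (MPCC) is defined by one disjunction for each biactive pair. This paper determines how many of these disjunctions can matter.
First, we prove that if the biactive multipliers at a B-stationary point form a set of dimension $r$, then all but $2^r-1$ of the biactive complementarity constraints can be relaxed simultaneously to nonnegativity without creating a descent direction. The bound does not involve the size of the problem, and it is attained for every $r$. The case $r=0$ contains the classical equivalence of B- and strong stationarity under MPCC-LICQ. The proof rests on a sharp strengthening of the colorful Helly theorem for color classes of bounded size.
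Next, we show that the constraints to be kept can be found with a number of linear programs that depends only on the rank deficiency of the active gradients.
Last, we prove that under a second-order condition the other complementarity constraints admit an exact smooth penalty, and we extend the bound to disjunctive programs and to global optimal values of linear programs with complementarity constraints.
\end{abstract}

\noindent
{\bf Keywords:} Complementarity constraints; B-stationarity; Piecewise M-stationarity; Degeneracy; Colorful Helly theorem; Exact penalty

\section{Introduction}

The subject of this paper is the mathematical program with complementarity constraints (MPCC)
\begin{equation} \label{mpcc}
\begin{aligned}
\min \quad &f(z) \\
{\rm s.t.} \quad &g(z) \leq 0, \quad h(z) = 0,\\
&0 \leq G(z) \perp H(z) \geq 0,
\end{aligned}
\end{equation}
with $z\in\mathbb R^n$, $m$ complementarity pairs, and data of class $C^2$. A feasible point $\bar z$ is fixed throughout, and its index sets are written without an argument:
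\begin{equation*}
\begin{aligned}
I_g &= \{i \,|\, g_i(\bar z) = 0\}, &
\alpha &= \{i \,|\, G_i(\bar z) = 0< H_i(\bar z)\},\\
\beta &= \{i \,|\, G_i(\bar z) = 0= H_i(\bar z)\}, &
\gamma &= \{i \,|\, G_i(\bar z) > 0= H_i(\bar z)\}.
\end{aligned}
\end{equation*}
The pairs in $\beta$ are called biactive. With the Lagrangian
\begin{equation*}
\mathcal L(z,\lambda)=f(z)+\sum_{i\in I_g}\lambda_i^g g_i(z)+(\lambda^h)^Th(z)
-\sum_{i\in\alpha\cup\beta}\lambda_i^GG_i(z)-\sum_{i\in\gamma\cup\beta}\lambda_i^HH_i(z),
\end{equation*}
a \emph{weak multiplier} is a vector $\lambda$ satisfying $\nabla_z\mathcal L(\bar z,\lambda)=0$ and $\lambda^g\ge0$. The point $\bar z$ is weakly stationary if a weak multiplier exists. It is S-stationary (strongly stationary) if one exists with $\lambda_i^G,\lambda_i^H\ge0$ for every $i\in\beta$.

\subsection{B-Stationarity and the Simplified LPCC}

For $\Omega\subseteq\beta$, consider the linear program with complementarity constraints
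\begin{equation} \label{lpcc}
\begin{aligned}
{\rm LPCC}(\Omega):\quad \min \quad &\nabla f(\bar z)^T d \\
{\rm s.t.} \quad
&\nabla g_i(\bar z)^T d \leq 0, &&i \in I_g,\\
&\nabla h(\bar z)^T d = 0,\\
&\nabla G_i(\bar z)^T d = 0, &&i \in \alpha,\\
&\nabla H_i(\bar z)^T d = 0, &&i \in \gamma,\\
&\nabla G_i(\bar z)^T d \geq 0,\ \nabla H_i(\bar z)^T d \geq 0, &&i \in \beta,\\
&(\nabla G_i(\bar z)^T d)(\nabla H_i(\bar z)^T d)=0, &&i \in \Omega.
\end{aligned}
\end{equation}
Following Scheel and Scholtes \cite{scheel}, we call $\bar z$ \emph{B-stationary} if $d=0$ is a global solution of LPCC($\beta$). Under the Guignard constraint qualification MPCC-GCQ \cite{flegel}, this is equivalent to the absence of descent directions in the tangent cone, and so it holds at every local minimizer. Since we work with the linearized condition, no constraint qualification is assumed below.

LPCC($\beta$) consists of $2^{|\beta|}$ linear programs, one for each branch. At the other extreme, LPCC($\emptyset$) is a single linear program, and it is solved by $d=0$ exactly at S-stationary points. Wang and Biegler \cite[Section 3]{wang} proposed to work between these extremes. Starting from their concept of piecewise M-stationarity, they verify B-stationarity through LPCC($\Omega$) for a suitable subset $\Omega$, which pays off when $\Omega$ is much smaller than $\beta$. Their proposal raises two questions. When does a small set $\Omega$ exist, and how can it be found?

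\subsection{Degeneracy and Earlier Work}

Under MPCC-LICQ the weak multiplier is unique, and B-stationarity implies S-stationarity \cite[Theorem 4]{scheel}. Thus $\Omega=\emptyset$ is enough. Pang and Fukushima \cite{pang} gave weaker assumptions under which the combinatorial description can be bypassed. The implication fails already under MPCC-MFCQ, with a single linear dependence among the active gradients \cite[Example 3]{scheel}.

Beyond such assumptions, research has concentrated on the signs that multipliers can be required to have. Examples are M-stationarity \cite{flegel,harder1}, extended M-stationarity \cite{gfrerer}, $\mathcal Q_M$-stationarity \cite{benko}, the conditions between M- and S-stationarity of Harder \cite{harder2}, and piecewise M-stationarity \cite{wang}. Those conditions that characterize B-stationarity range over all branches or all critical directions, and the pairs with a negative multiplier may change from one branch to the next. Recent algorithms treat the disjunctions by mixed-integer programming \cite{nurkanovic} or by sampling branches \cite{hu}. We know of no earlier bound on the size of $\Omega$ in terms of the amount by which MPCC-LICQ fails.

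We prove such a bound, and it is exact. If the biactive parts of the weak multipliers at a B-stationary point form a set of dimension $r$, then one can take
\begin{equation} \label{bound}
|\Omega|\le 2^r-1,
\end{equation}
and for no $r$ can the right-hand side be lowered. The number $r$ is at most the number of constraints whose deletion restores MPCC-LICQ. For instance, if a discretized control problem satisfies MPCC-LICQ once two terminal constraints are removed, then B-stationarity depends on at most three biactive disjunctions, however fine the mesh. The bound is informative when $2^r\le|\beta|$.

\subsection{Outline}

Section \ref{sec:main} gives the extremal example and proves (\ref{bound}) from a theorem on convex sets. Section \ref{sec:find} shows how to compute $\Omega$. Section \ref{sec:cons} derives consequences for exact penalization, disjunctive programs, and global optimal values.

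\section{Sufficient Index Sets} \label{sec:main}

\subsection{Definition}

\begin{definition} \label{def:suff}
Let $\bar z$ be weakly stationary.
\begin{enumerate}[label=(\roman*)]
\item A set $\Omega\subseteq\beta$ is \emph{sufficient} if $d=0$ is a global solution of LPCC($\Omega$).
\item A set $P\subseteq\beta$ is \emph{relaxable} if $\beta\setminus P$ is sufficient, and \emph{blocking} otherwise.
\item The \emph{multiplier dimension} $r$ is the dimension of the convex set
\[
\Lambda=\{(\lambda_i^G,\lambda_i^H)_{i\in\beta} \,|\, \lambda \text{ is a weak multiplier}\}.
\]
\end{enumerate}
\end{definition}

Supersets of sufficient sets are sufficient, so a sufficient set exists exactly when $\bar z$ is B-stationary.

Let $J$ be the matrix whose rows are the gradients at $\bar z$ of $-g_i$ ($i\in I_g$), all $h_i$, $G_i$ ($i\in\alpha\cup\beta$), and $H_i$ ($i\in\gamma\cup\beta$). The \emph{rank deficiency} $\hat r$ is the number of rows of $J$ minus its rank. MPCC-LICQ means that $\hat r=0$. The difference of two weak multipliers gives a linear dependence among the rows of $J$, and hence $r\le\hat r$.

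\begin{lem} \label{lem:farkas}
A set $\Omega\subseteq\beta$ is sufficient if and only if, for every partition $(\Omega_1,\Omega_2)$ of $\Omega$, there is a weak multiplier with
\begin{equation} \label{signs}
\lambda_i^H\ge0 \ \ (i\in\Omega_1),\qquad
\lambda_i^G\ge0 \ \ (i\in\Omega_2),\qquad
\lambda_i^G,\lambda_i^H\ge0 \ \ (i\in\beta\setminus\Omega).
\end{equation}
\end{lem}

\begin{proof}
The feasible set of (\ref{lpcc}) is the union, over the partitions, of the polyhedral cones on which $\nabla G_i(\bar z)^Td=0$ for $i\in\Omega_1$ and $\nabla H_i(\bar z)^Td=0$ for $i\in\Omega_2$. Apply Farkas' lemma to each cone.
\end{proof}

We call these cones the \emph{branches} of LPCC($\Omega$).

\subsection{Illustrative Examples}

\subsubsection{One linear dependence}

The problem \emph{scholtes4} \cite{scheel,wang} minimizes $z_1+z_2-z_3$ subject to $z_3\le4z_1$, $z_3\le 4z_2$, and $0\le z_1\perp z_2\ge0$. At the origin, $\Lambda$ is the segment from $(1,-3)$ to $(-3,1)$. It meets both coordinate half-planes but not their intersection. Hence $r=1$, the origin is B-stationary, and its one complementarity constraint cannot be relaxed. According to (\ref{bound}), no problem with $r=1$ needs a second one.

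\subsubsection{A binary tree of complementarity constraints} \label{eg:tree}

This example attains (\ref{bound}) for every $r\ge1$. Its pairs are indexed by the $2^r-1$ binary words $w$ of length $0,\dots,r-1$. Put $\delta_0(\xi)=\xi$ and $\delta_1(\xi)=1-\xi$. For $w=w_1\cdots w_j$, $a\in\{0,1\}$, and $s\in\mathbb R^r$, define
\begin{equation} \label{ell}
\ell_{w,a}(s)=\sum_{t=1}^{j}\delta_{w_t}(s_t)-\delta_a(s_{j+1}).
\end{equation}
Write the vector of these affine functions as $\ell(s)=b+\sum_{t=1}^r s_tc_t$, and consider
\begin{equation} \label{tree}
\begin{aligned}
\min_{x,y}\quad & b^Tx+y_1+\dots+y_r &&&&\text{multipliers}\\
{\rm s.t.}\quad & c_t^Tx-y_t\le0, &&t=1,\dots,r, && s_t\\
& -y_t\le0, &&t=1,\dots,r, && 1-s_t\\
& 0\le x_{w,0}\perp x_{w,1}\ge0, &&\text{all } w. && \ell_{w,0}(s),\ \ell_{w,1}(s)
\end{aligned}
\end{equation}
All constraints are active at the origin, and the weak multipliers are those listed, with $s\in[0,1]^r$. The map $\ell$ is injective, so the multiplier dimension is $r$. The rank deficiency is also $r$. MPCC-MFCQ holds with the direction $x=0$, $y=(1,\dots,1)$.

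\emph{The origin is B-stationary.} A partition of $\beta$ chooses a letter $a(w)$ for each word $w$ and requires $\ell_{w,a(w)}(s)\ge0$. Define $v\in\{0,1\}^r$ recursively by $v_{j+1}=a(v_1\cdots v_j)$, and take $s=v$. If $w$ is a prefix of $v$, then $\ell_{w,a(w)}(v)=0$. Otherwise the sum in (\ref{ell}) is at least one, and both $\ell_{w,0}(v)$ and $\ell_{w,1}(v)$ are nonnegative. So Lemma \ref{lem:farkas} applies. Since (\ref{tree}) is its own linearization, the origin is a global minimizer.

\emph{No pair can be relaxed.} Fix $w=w_1\cdots w_j$, and choose $a(w_1\cdots w_{t-1})=w_t$ for $t=1,\dots,j$. On $[0,1]^r$, the corresponding inequalities force $s_1=w_1$, then $s_2=w_2$, and so on up to $s_j=w_j$. It follows that $\ell_{w,0}(s)+\ell_{w,1}(s)=-1$. Hence every singleton $\{w\}$ is blocking, and $\beta$ is the only sufficient set.

\subsubsection{One multiplier does not determine $\Omega$}

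It is suggested in \cite[Section 3]{wang} to compute one weak multiplier and to relax the pairs at which both components are nonnegative. Problem (\ref{tree}) with $r\ge3$ shows that this can fail for every choice of the multiplier. Given $s\in[0,1]^r$, choose a word $w=w_1w_2$ with $\delta_{w_t}(s_t)\ge1/2$ for $t=1,2$. Then $\ell_{w,0}(s),\ell_{w,1}(s)\ge0$, although $\{w\}$ is blocking.

Nor can one ask, as in \cite[Eq.~(17)]{wang}, that on every branch each pair of $\Omega$ have a negative multiplier. For $r\ge2$, the branches with $a(\emptyset)=0$ force $s_1=0$, and then both multipliers of the pair $w=1$ are nonnegative. Corollary \ref{cor:pm} gives a valid form of this condition.

\subsection{The Bound}

We prove (\ref{bound}) for arbitrary convex sets. Let $I$ be a nonempty finite set, let $k\ge2$, and for each $i\in I$ let $A_i^1,\dots,A_i^k$ be convex subsets of $\mathbb R^r$, not necessarily distinct. A \emph{selection} is a map $\sigma$ from a set $\dom\sigma\subseteq I$ to $\{1,\dots,k\}$. Two selections are \emph{compatible} if they agree wherever both are defined. Put
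\[
A(\sigma)=\bigcap_{i\in\dom\sigma}A_i^{\sigma(i)},\qquad
W_P=\bigcap_{i\in P}\bigcap_{a=1}^kA_i^a\quad(P\subseteq I),
\]
where an intersection over no sets is $\mathbb R^r$. Call $P$ \emph{relaxable} if $W_P\cap A(\sigma)\ne\emptyset$ for every selection $\sigma$ with domain $I\setminus P$, and \emph{blocking} otherwise. The standing hypothesis is that the empty set is relaxable, or equivalently,
\begin{equation} \label{ch}
A(\sigma)\neq\emptyset\quad\text{for every selection }\sigma.
\end{equation}
We use Helly's theorem in the following form. A finite family of convex subsets of $\mathbb R^r$ with empty intersection has a subfamily of at most $r+1$ members with empty intersection.

\subsubsection{A witness for each blocking set}

The first lemma attaches to a minimal blocking set a short selection that plays two roles. It proves that the set is blocking, and its domain contains every index at which a certain point misses one of the convex sets.

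\begin{lem} \label{lem:witness}
Assume that (\ref{ch}) holds and that all $A_i^a$ are compact. Let $P$ be a blocking set that is minimal under inclusion. Then there are a selection $q$ and a point $x$ such that
\begin{enumerate}[label=(\alph*)]
\item $|\dom q|\le r$, and $\dom q$ meets $P$;
\item $W_P\cap A(q)=\emptyset$;
\item $x\in A(q)$, and $x\in A_j^a$ for all $j\notin\dom q$ and all $a$.
\end{enumerate}
\end{lem}

\begin{proof}
By (\ref{ch}), $P$ is nonempty. Fix $i\in P$ and put
\[
B_t=W_{P\setminus\{i\}}\cap A_i^1\cap\dots\cap A_i^t,\qquad t=1,\dots,k.
\]
In this proof, $\sigma$ ranges over the selections with domain $I\setminus P$. Since $P\setminus\{i\}$ is relaxable, $B_1$ meets every $A(\sigma)$. Since $P$ is blocking, $B_k=W_P$ does not. Let $t<k$ be the largest index such that $B_t$ meets every $A(\sigma)$, and put $B=B_t$ and $C=A_i^{t+1}$.

\emph{An extremal selection.} Order the points $y\in\mathbb R^r$ by the lexicographic order of the vectors $(\dist(y,C),y_1,\dots,y_r)$, and denote this total order by $\prec$. Each nonempty compact set $B\cap A(\sigma)$ has a least point $x(\sigma)$. Choose $\sigma^*$ for which this point is greatest, and put
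\[
x=x(\sigma^*),\qquad L=\{y\,|\,y\prec x\}.
\]
By the choice of $t$, some $B\cap A(\sigma)$ misses $C$. Hence $\dist(x,C)>0$, and so $C\subseteq L$.

The set $L$ is convex. Indeed, a proper convex combination of $y,y'\in L$ has distance at most $\dist(x,C)$ from $C$. If equality holds, then $y$ and $y'$ have this distance too. Both then precede $x$ in the lexicographic order of coordinates, and so does their combination.

\emph{Reduction to $r$ indices.} The sets $L$, $B$, and $A_j^{\sigma^*(j)}$ ($j\notin P$) have empty intersection. By Helly's theorem, so do at most $r+1$ of them. This subfamily includes $L$, because all the other sets contain $x$. It also includes $B$, because $L\cap A(\sigma^*)\supseteq A_i^{t+1}\cap A(\sigma^*)\ne\emptyset$ by (\ref{ch}). Therefore $\sigma^*$ has a restriction $\tau$ with
\begin{equation} \label{basis}
|\dom\tau|\le r-1,\qquad L\cap B\cap A(\tau)=\emptyset.
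\end{equation}
Let $q$ be the extension of $\tau$ by $q(i)=1$. Then (a) holds. Property (b) follows from (\ref{basis}) and $W_P\subseteq B\cap C\subseteq B\cap L$.

\emph{The remaining indices.} Let $\sigma$ be any extension of $\tau$ to $I\setminus P$. By (\ref{basis}), $x(\sigma)\notin L$. The choice of $\sigma^*$ then gives $x(\sigma)=x$, so $x\in A(\sigma)$. Thus $x\in A(\tau)$, and $x\in A_j^a$ for all $j\notin P\cup\dom\tau$ and all $a$. Finally, $x\in B\subseteq W_{P\setminus\{i\}}\cap A_i^1$. This proves (c).
\end{proof}

\subsubsection{Pairwise incompatible selections}

The second lemma is combinatorial. It iterates the volume inequality for disjoint subcubes, familiar from the work of Katona and Szemer\'edi \cite{katona}.

\begin{lem} \label{lem:count}
Let $q_1,\dots,q_N$ be pairwise incompatible selections whose domains have at most $r$ elements each. Then the union of the domains has at most $1+k+\dots+k^{r-1}$ elements.
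\end{lem}

\begin{proof}
Consider any $t\ge1$ of the selections. Call an index \emph{shared} if it lies in at least two of their domains, and \emph{private} if it lies in exactly one. Let $s(q)$ be the number of shared indices in $\dom q$.

The restrictions of the $t$ selections to the shared indices are still pairwise incompatible. A uniformly random map $I\to\{1,\dots,k\}$ therefore extends at most one of these restrictions, and so $\sum_q k^{-s(q)}\le1$. Hence some $q$ has $s(q)\ge\lceil\log_kt\rceil$. The number of its private indices is at most
\[
r-\lceil\log_kt\rceil=\bigl|\{j\in\{0,\dots,r-1\}\,|\,t\le k^j\}\bigr|.
\]
Deleting $q$ removes exactly its private indices from the union of the domains.

Apply this step for $t=N,N-1,\dots,1$. The union is then exhausted, and each $j$ has been counted for at most $k^j$ values of $t$.
\end{proof}

\subsubsection{A Helly-type theorem}

\begin{thm} \label{thm:helly}
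Let the convex sets $A_i^a\subseteq\mathbb R^r$ satisfy (\ref{ch}), and put $\omega=(k^r-1)/(k-1)$.
\begin{enumerate}[label=(\roman*)]
\item A family of pairwise disjoint blocking sets has at most $\omega$ members.
\item If $P$ is a relaxable set that is maximal under inclusion, then $|I\setminus P|\le\omega$.
\item Both bounds are attained for all $r\ge0$ and $k\ge2$.
\end{enumerate}
\end{thm}

\begin{proof}
For $r=0$ all the sets coincide and there is nothing to prove. Let $r\ge1$.

\emph{Proof of (i).} Choose a point in each nonempty intersection of a subfamily of the $A_i^a$, and replace each set by the convex hull of the chosen points that it contains. This does not change which subfamilies intersect, so we may assume that all the sets are compact.

Let $P_1,\dots,P_N$ be pairwise disjoint blocking sets. After shrinking them, we may assume that each is minimal. Lemma \ref{lem:witness} provides $q_\nu$ and $x_\nu$ for $P_\nu$. We claim that
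\begin{equation} \label{key}
q_\mu \text{ and } q_\nu \text{ are compatible}\quad\Longrightarrow\quad \dom q_\mu\cap P_\nu\ne\emptyset .
\end{equation}
Suppose that the two selections are compatible, and let $j\in\dom q_\nu$. Either $j\notin\dom q_\mu$, or $q_\mu(j)=q_\nu(j)$. In both cases, property (c) gives $x_\mu\in A_j^{q_\nu(j)}$. Hence $x_\mu\in A(q_\nu)$. If $\dom q_\mu$ missed $P_\nu$, then (c) would also give $x_\mu\in W_{P_\nu}$, contrary to (b) for $P_\nu$. This proves (\ref{key}).

Choose a maximal set $S\subseteq\{1,\dots,N\}$ such that the selections $q_\mu$, $\mu\in S$, are pairwise incompatible. Let $U$ be the union of their domains. Every $q_\nu$ is compatible with some $q_\mu$, $\mu\in S$: with itself if $\nu\in S$, and by maximality otherwise. By (\ref{key}), $U$ meets each of the disjoint sets $P_\nu$. Lemma \ref{lem:count} gives $N\le|U|\le\omega$.

\emph{Proof of (ii).} Assume $P\ne I$, and consider the convex sets $A_i^a\cap W_P$ for $i\in I\setminus P$. They satisfy (\ref{ch}), because $P$ is relaxable. Every singleton is blocking for them, because $P$ is maximal. Now apply (i).

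\emph{Proof of (iii).} We construct points $p_v\in\mathbb R^r$ for $v\in\{1,\dots,k\}^r$. For a word $w$, let $Q_w$ be the convex hull of the points $p_v$ for which $v$ begins with $w$. We require, for each $w$ of length less than $r$, that $Q_w$ be a face of $Q_\emptyset$ and that $Q_{w1},\dots,Q_{wk}$ be pairwise disjoint.

For $r=1$, take $k$ distinct numbers. For $r\ge2$, the product of a regular $2k$-gon and $[0,1]^{r-2}$ has $k$ pairwise disjoint facets. Place an affinely isomorphic copy of the configuration for $r-1$ in the $a$th of these facets, and use it for the words beginning with $a$. The requirements hold because a face of a face is a face.

Let $I$ consist of the $\omega$ words of length less than $r$, and put
\[
A_w^a=\conv\{p_v\,|\,v\text{ begins with }wa,\text{ or does not begin with }w\}.
\]
For a selection $\sigma$ on $I$, define $v$ by $v_{j+1}=\sigma(v_1\cdots v_j)$. Then $p_v\in A(\sigma)$, so (\ref{ch}) holds. The face $Q_w$ contains only those $p_v$ for which $v$ begins with $w$, and therefore $A_w^a\cap Q_w=Q_{wa}$. Given $w$, select at each proper prefix of $w$ the next letter of $w$. By induction, the points of $Q_\emptyset$ common to the selected sets lie in $Q_w$. Since $Q_w\cap A_w^1\cap A_w^2=\emptyset$, every singleton $\{w\}$ is blocking.
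\end{proof}

\subsubsection{Application to B-stationarity}

\begin{thm} \label{thm:main}
Let $\bar z$ be a B-stationary point of MPCC (\ref{mpcc}) with multiplier dimension $r$.
\begin{enumerate}[label=(\roman*)]
\item Every sufficient set that is minimal under inclusion has at most $2^r-1$ elements.
\item A family of pairwise disjoint blocking subsets of $\beta$ has at most $2^r-1$ members.
\item For every $r\ge1$, both bounds are attained at a global minimizer of a problem with affine data, at which MPCC-MFCQ holds and $\hat r=r$.
\end{enumerate}
\end{thm}

\begin{proof}
We may assume $\beta\neq\emptyset$. Identify the affine hull of $\Lambda$ with $\mathbb R^r$, and take $I=\beta$, $k=2$, and
\[
A_i^1=\{\lambda\in\Lambda\,|\,\lambda_i^H\ge0\},\qquad A_i^2=\{\lambda\in\Lambda\,|\,\lambda_i^G\ge0\}.
\]
By Lemma \ref{lem:farkas}, the two meanings of ``relaxable'' agree, and B-stationarity is condition (\ref{ch}). Parts (i) and (ii) follow from Theorem \ref{thm:helly}. Part (iii) was shown in Section \ref{eg:tree}.
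\end{proof}

The theorem confines piecewise M-stationarity to a bounded set of pairs, which is the same for all branches. The fixed-point step in the next proof follows Harder \cite{harder2}; the new content is the bound on $\Omega$.

\begin{cor} \label{cor:pm}
A weakly stationary point $\bar z$ is B-stationary if and only if there is a set $\Omega\subseteq\beta$ with $|\Omega|\le2^r-1$ such that every partition $(\Omega_1,\Omega_2)$ of $\Omega$ admits a weak multiplier with
\begin{equation} \label{pm}
\begin{aligned}
&\lambda_i^G,\lambda_i^H\ge0, && i\in\beta\setminus\Omega,\\
&\lambda_i^G,\lambda_i^H\ge0\quad\text{or}\quad\lambda_i^G<0=\lambda_i^H, && i\in\Omega_1,\\
&\lambda_i^G,\lambda_i^H\ge0\quad\text{or}\quad\lambda_i^H<0=\lambda_i^G, && i\in\Omega_2.
\end{aligned}
\end{equation}
\end{cor}

\begin{proof}
Since (\ref{pm}) implies (\ref{signs}), the condition implies B-stationarity. Conversely, let $\Omega$ be a minimal sufficient set, and fix a partition. After exchanging $G_i$ and $H_i$ on $\Omega_2$, we may assume that $\Omega_1=\Omega$.

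For each $e\in\{0,1\}^\Omega$, take a weak multiplier satisfying (\ref{signs}) for the partition $(\{i\,|\,e_i=0\},\{i\,|\,e_i=1\})$. Let $\lambda(\theta)$, $\theta\in[0,1]^\Omega$, be the multilinear interpolation of these multipliers. Each $\lambda(\theta)$ is a convex combination of them, so it is a weak multiplier satisfying the first line of (\ref{pm}). The continuous function
\[
\varphi_i(\theta)=\min\bigl\{\lambda_i^H(\theta),\,\max\{-\lambda_i^G(\theta),0\}\bigr\}
\]
is nonnegative where $\theta_i=0$ and nonpositive where $\theta_i=1$. By the Poincar\'e--Miranda theorem, such functions $\varphi_i$, $i\in\Omega$, have a common zero in the cube. At this zero, the second line of (\ref{pm}) holds.
\end{proof}

\subsection{Distinction from the Colorful Helly Theorem}

Condition (\ref{ch}) is the hypothesis of the colorful Helly theorem of Lov\'asz \cite{barany}. In the form proved by Kalai and Meshulam \cite{kalai}, the conclusion is that $W_P\ne\emptyset$ for some $P$ with $|I\setminus P|\le r$; see \cite{kim,martinez} for further developments. For an MPCC, this provides one multiplier with at most $r$ pairs of the wrong sign. Such a multiplier does not certify B-stationarity. Theorem \ref{thm:helly} asks for more, namely that $W_P$ meet \emph{every} selection from the remaining classes. For $k=2$, the optimal number of exceptions then changes from $r$ to $2^r-1$.

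Maximizing a minimum over selections, as in Lemma \ref{lem:witness}, is the classical way to prove the colorful Helly theorem. Harder \cite{harder1} used the same device to obtain an M-multiplier. What is added here is an order adapted to each blocking set, which leads to (\ref{key}) and so to the count. The statement is also analogous to the bounds on the number of relevant variables of a Boolean function of given degree \cite{nisan,chiarelli}. Our extremal examples are geometric versions of the complete decision tree used there.

\section{Determining the Set $\Omega$} \label{sec:find}

Theorem \ref{thm:main}(ii) shows that plain constraint generation works. For a direction $d$, let
\[
P(d)=\{i\in\beta\,|\,\nabla G_i(\bar z)^Td>0,\ \nabla H_i(\bar z)^Td>0\}.
\]

\begin{cor} \label{cor:rounds}
Let $\bar z$ be B-stationary. Start from $\Omega=\emptyset$. While LPCC($\Omega$) has a feasible $d$ with $\nabla f(\bar z)^Td<0$, choose any such $d$ and add $P(d)$ to $\Omega$. Then $\Omega$ is enlarged at most $2^r-1$ times, and this bound is attained.
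\end{cor}

\begin{proof}
Each $d$ is feasible for LPCC($\beta\setminus P(d)$), so $P(d)$ is blocking. It is disjoint from the current $\Omega$, and hence from all earlier sets. Apply Theorem \ref{thm:main}(ii). In problem (\ref{tree}), each singleton is $P(d)$ for some descent direction $d$, and these directions can be chosen one after another.
\end{proof}

The intermediate LPCCs need not be solved completely. Put $t=\hat r+1$ and $M=2^{\hat r}t$. A family $\mathcal U\subseteq\{0,1\}^M$ is \emph{universal} if every pattern of $t$ bits, in any $t$ positions, occurs in some member. A union bound over at most $(2M)^t$ patterns shows that $\lceil t2^t\ln(2M)\rceil$ random vectors are universal with positive probability. This standard tool goes back to \cite{kleitman}, and explicit constructions are given in \cite{naor}. We fix a universal family of at most this size. It depends only on $\hat r$, and $|\mathcal U|=O(t^22^t)$.

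Regard $\Omega$ as a list $(i_1,\dots,i_s)$ with $s\le M$. For $u\in\{0,1\}^M$, let LP($u,\Omega$) be the problem of finding $d$ with $\nabla f(\bar z)^Td=-1$ in the branch of LPCC($\Omega$) given by $\Omega_1=\{i_l\,|\,u_l=0\}$.

At a weakly stationary point, $\nabla f(\bar z)^Td$ is a linear function of $y=Jd$. The range of $J$ is described by $\hat r$ equations, and a branch requires each component of $y$ to be either zero or nonnegative. In the variable $y$, LP($u,\Omega$) is thus a system in standard form with $t$ equations. If it is feasible, it has a basic solution, for which $Jd$ has at most $t$ nonzero components.

\renewcommand{\thealgorithm}{}
\begin{algorithm}[ht]
\caption{Constraint Generation for B-Stationarity}
\begin{algorithmic}[0]
\STATE \textbf{Initialization:} Given a weakly stationary point $\bar z$, compute $\hat r$. Let $\Omega$ be the empty list, and set $N\leftarrow0$.
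\STATE \textbf{Main loop:} Carry out the following steps for each $u\in\mathcal U$ in turn.
\begin{enumerate}
\item If LP($u,\Omega$) is infeasible, pass to the next $u$. Otherwise, compute a basic solution $d$.
\item If $P(d)=\emptyset$, stop and report that $\bar z$ is not B-stationary.
\item Append $P(d)$ to $\Omega$, and set $N\leftarrow N+1$. If $N=2^{\hat r}$, stop and report that $\bar z$ is not B-stationary. Otherwise, return to Step 1.
\end{enumerate}
\STATE \textbf{Termination:} Report that $\bar z$ is B-stationary, and return $\Omega$.
\end{algorithmic}
\end{algorithm}

\begin{thm} \label{thm:alg}
The algorithm decides B-stationarity correctly with at most
\[
|\mathcal U|+2^{\hat r}=O\bigl((\hat r+1)^22^{\hat r}\bigr)
\]
linear programs, regardless of $n$ and $|\beta|$. If it returns $\Omega$, then $\Omega$ is sufficient. A further $M|\mathcal U|$ linear programs reduce $\Omega$ to a sufficient set with at most $2^r-1$ elements.
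\end{thm}

\begin{proof}
At most $|\mathcal U|$ of the linear programs are infeasible, and at most $2^{\hat r}$ are feasible. Each set $P(d)$ has at most $t/2$ elements, so the length of the list never exceeds $M$.

\emph{Negative answers.} In Step 2, $d$ is a descent direction for LPCC($\beta$). A stop in Step 3 exhibits $2^{\hat r}\ge2^r$ pairwise disjoint blocking sets. By Theorem \ref{thm:main}(ii), this is impossible at a B-stationary point.

\emph{Positive answer.} We show that a list $\Omega$ of length at most $M$ is sufficient if and only if LP($u,\Omega$) is infeasible for all $u\in\mathcal U$. Necessity is clear. If $\Omega$ is not sufficient, then LP($u',\Omega$) has a basic solution $d$ for some $u'\in\{0,1\}^M$. At most $t$ indices $i\in\Omega$ have $(\nabla G_i(\bar z)^Td,\nabla H_i(\bar z)^Td)\ne0$. Some $u\in\mathcal U$ agrees with $u'$ in the corresponding positions, and $d$ solves LP($u,\Omega$).

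Appending indices to $\Omega$ only adds constraints to LP($u,\Omega$). At termination, therefore, all these problems are infeasible for the final list, which is thus sufficient.

\emph{Reduction.} Go through the list once, and delete an index whenever the rest is sufficient. Each test takes at most $|\mathcal U|$ linear programs. The result is minimal, because supersets of sufficient sets are sufficient. Theorem \ref{thm:main}(i) bounds its size.
\end{proof}

\section{Consequences of the Bound} \label{sec:cons}

\subsection{Exact Penalization without Strong Stationarity}

The smooth penalty $\rho\, G(z)^TH(z)$ is known to be exact at S-stationary points that satisfy a second-order condition \cite{anitescu,ralph}. It is not exact for \emph{scholtes4}. We show that at most $2^r-1$ pairs stand in the way. For $\Omega\subseteq\beta$, put $\pi_\Omega(z)=\sum_{i\in\{1,\dots,m\}\setminus\Omega}G_i(z)H_i(z)$ and consider
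\begin{equation} \label{pen}
\begin{aligned}
\min\quad &f(z)+\rho\,\pi_\Omega(z)\\
{\rm s.t.}\quad &g(z)\le0,\quad h(z)=0,\quad G(z)\ge0,\quad H(z)\ge0,\\
&G_i(z)H_i(z)=0,\quad i\in\Omega .
\end{aligned}
\end{equation}
We use the following piecewise second-order condition.
\begin{enumerate}[label=(SO),leftmargin=*]
\item For every partition $(\beta_1,\beta_2)$ of $\beta$, every weak multiplier with $\lambda^H_{\beta_1}\ge0$ and $\lambda^G_{\beta_2}\ge0$, and every $d\ne0$ in the corresponding branch of LPCC($\beta$) with $\nabla f(\bar z)^Td=0$, one has $d^T\nabla_{zz}\mathcal L(\bar z,\lambda)d>0$.
\end{enumerate}

\begin{thm} \label{thm:pen}
Let $\bar z$ be a B-stationary point satisfying (SO). Then there are a set $\Omega\subseteq\beta$ with $|\Omega|\le2^r-1$ and a constant $c>0$ such that, for all large $\rho$,
\[
f(z)+\rho\,\pi_\Omega(z)\ge f(\bar z)+c\|z-\bar z\|^2
\]
at all feasible points $z$ of (\ref{pen}) near $\bar z$. The number $2^r-1$ cannot be lowered.
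\end{thm}

\begin{proof}
Let $\Omega$ be a minimal sufficient set, and suppose that the inequality fails for it. Since $\pi_\Omega\ge0$ on the feasible set, there are feasible points $z^\nu$ with $t_\nu=\|z^\nu-\bar z\|\to0$, $t_\nu>0$, and
\begin{equation} \label{viol}
f(z^\nu)+\nu\,\pi_\Omega(z^\nu)<f(\bar z)+t_\nu^2/\nu .
\end{equation}
Pass to a subsequence along which $(z^\nu-\bar z)/t_\nu\to d$ and, for a fixed partition $(\Omega_1,\Omega_2)$ of $\Omega$, we have $G_i(z^\nu)=0$ on $\Omega_1$ and $H_i(z^\nu)=0$ on $\Omega_2$. Let $\lambda$ be a weak multiplier satisfying (\ref{signs}).

\emph{Expansion of the Lagrangian.} All constraint terms of $\mathcal L(z^\nu,\lambda)$ are nonpositive, except possibly those indexed by $\alpha\cup\gamma$. For $i\in\alpha$ we have $H_i(\bar z)>0$, so $G_i(z^\nu)=O(\pi_\Omega(z^\nu))$. Likewise, $H_i(z^\nu)=O(\pi_\Omega(z^\nu))$ for $i\in\gamma$. Hence $\mathcal L(z^\nu,\lambda)\le f(z^\nu)+C\pi_\Omega(z^\nu)$ for a constant $C$. Using $\mathcal L(\bar z,\lambda)=f(\bar z)$ and $\nabla_z\mathcal L(\bar z,\lambda)=0$ in (\ref{viol}), we obtain
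\[
\tfrac12d^T\nabla_{zz}\mathcal L(\bar z,\lambda)d+(\nu-C)\frac{\pi_\Omega(z^\nu)}{t_\nu^2}\le o(1).
\]
Thus $d^T\nabla_{zz}\mathcal L(\bar z,\lambda)d\le0$ and $\pi_\Omega(z^\nu)=o(t_\nu^2)$.

\emph{The limit direction.} The last estimate gives $\nabla G_i(\bar z)^Td=0$ on $\alpha$, $\nabla H_i(\bar z)^Td=0$ on $\gamma$, and $(\nabla G_i(\bar z)^Td)(\nabla H_i(\bar z)^Td)=0$ on $\beta\setminus\Omega$. Together with the feasibility of $z^\nu$, this places $d$ in a branch of LPCC($\beta$) whose partition extends $(\Omega_1,\Omega_2)$. By (\ref{signs}), $\lambda$ has the signs required in (SO) for this partition. Moreover, $\nabla f(\bar z)^Td\le0$ by (\ref{viol}), and equality holds by B-stationarity. Since $\|d\|=1$, this contradicts (SO).

\emph{Sharpness.} Add $\|x\|^2+\|y\|^2$ to the objective of (\ref{tree}), so that (SO) holds. If $\Omega\ne\beta$, then LPCC($\Omega$) has a descent direction. The ray in this direction is feasible for (\ref{pen}), and the penalty grows only quadratically along it. So the origin is not a local minimizer for any $\rho$.
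\end{proof}

\subsection{Disjunctive Programs}

Consider the minimization of $f$ subject to finitely many constraints $F_i(z)\in D_i$, where $F_i$ is continuously differentiable and $D_i$ is a union of at most $k$ convex polyhedra, $k\ge2$. This includes vanishing, switching, and vertical complementarity constraints. The tangent cone $T_i$ of $D_i$ at $F_i(\bar z)$ is a union of polyhedral cones $T_i^1,\dots,T_i^k$, with repetitions if necessary. B-stationarity now means that $\nabla f(\bar z)^Td\ge0$ whenever $\nabla F_i(\bar z)^Td\in T_i$ for all $i$. With $K^*$ denoting the dual cone of $K$, let $r$ be the dimension of
\[
\Lambda=\Bigl\{\lambda\,\Big|\,\nabla f(\bar z)=\sum_i\nabla F_i(\bar z)\lambda_i,\ \ \lambda_i\in\conv\bigcup_a(T_i^a)^*\text{ for all }i\Bigr\}.
\]

\begin{cor}
A B-stationary point of the disjunctive program continues to satisfy the defining inequality when $T_i$ is replaced by $\conv T_i$ for all $i$ outside a suitable set of at most $(k^r-1)/(k-1)$ indices.
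\end{cor}

\begin{proof}
Put $A_i^a=\{\lambda\in\Lambda\,|\,\lambda_i\in(T_i^a)^*\}$. Farkas' lemma gives (\ref{ch}). Let $P$ be a maximal relaxable set, whose complement is bounded by Theorem \ref{thm:helly}(ii). Suppose that $\nabla F_i(\bar z)^Td$ lies in $\conv T_i$ for $i\in P$ and in $T_i^{\sigma(i)}$ for $i\notin P$. Choose $\lambda\in W_P\cap A(\sigma)$. Since $\bigcap_a(T_i^a)^*=(\conv T_i)^*$, we get $\nabla f(\bar z)^Td=\sum_i\lambda_i^T\nabla F_i(\bar z)^Td\ge0$.
\end{proof}

\subsection{Global Optimal Values}

For linear problems the same argument applies to global optimality. Let $E$ be a matrix with $p\ge1$ rows and columns $E_j$, and consider
\begin{equation} \label{std}
\min\ c^Tx\quad{\rm s.t.}\quad Ex=b,\quad x\ge0,\quad x_{2i-1}x_{2i}=0\ \ (i=1,\dots,m),
\end{equation}
where $x\in\mathbb R^n$ and $n\ge2m$.

\begin{cor}
Suppose that (\ref{std}) is feasible and that its linear programming relaxation is bounded below. Then all but at most $2^{p-1}-1$ of the complementarity constraints can be deleted without changing the optimal value.
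\end{cor}

\begin{proof}
Let $v$ be the optimal value. If $b=0$, then $v$ and the value of the relaxation are both zero. Otherwise the set
\[
Y=\{y\in\mathbb R^p\,|\,b^Ty=v,\ E_j^Ty\le c_j\text{ for }j>2m\}
\]
lies in an affine space of dimension $p-1$. For $a=1,2$, let $A_i^a$ consist of the points $y\in Y$ with $E_j^Ty\le c_j$ for $j=2i-2+a$.

A selection on $\{1,\dots,m\}$ keeps one column of each pair. It defines a linear program whose value is at least $v$, possibly $+\infty$. A dual solution $y^0$ of the relaxation is dual feasible for this program and has $b^Ty^0\le v$. By strong duality, the program also has a dual feasible point $y^1$ with $b^Ty^1\ge v$. A convex combination of $y^0$ and $y^1$ lies in all the selected sets, so (\ref{ch}) holds.

Delete the complementarity constraints of a maximal relaxable set. By Theorem \ref{thm:helly}(ii), at most $2^{p-1}-1$ remain. Every branch of the resulting problem has a dual feasible point with objective value $v$, so its optimal value is still $v$.
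\end{proof}

\end{document}
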